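# When Can PCA Be Made to Work for Rough Functional Data? A Sharp Threshold under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component analysis (FPCA) undergoes a phase transition for rough Gaussian curves. We determine what any method can achieve when the curves need not be Gaussian. We observe $N$ independent centered curves whose covariance has finitely many fixed, distinct spikes, bulk eigenvalues $b(j/N)$ with $b$ integrable, and arbitrary unknown eigenfunctions. Every projection has kurtosis at most $3\kappa$, where $\kappa\ge1$, and the scores may otherwise be arbitrarily dependent. We prove that the eigenfunction of a spike $s$ can be estimated with non-vanishing correlation, uniformly over this class, if and only if $\kappa\int b^2/(s-b)^2<1$. If mixed fourth moments are also at most $\kappa$ times their Gaussian values, the limiting minimax squared correlation is exactly that of FPCA for $N/\kappa$ Gaussian curves. Ordinary FPCA has limiting worst-case correlation zero for every $\kappa>1$. The optimum is attained by a U-statistic version of the power method that needs neither $\kappa$ nor $b$. Above the threshold, it also estimates the spikes at rate $N^{-1/2}$ and consistently estimates its own angular error.

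## 1 Introduction

Functional data analysis treats each observation as a curve. Most of its methods begin by projecting the curves on a few estimated eigenfunctions of the covariance operator. The classical justification of this step, functional principal component analysis (FPCA), needs only finite fourth moments (Horváth and Kokoszka, 2012). In particular, the principal component scores need not be independent. However, that theory keeps the distribution fixed as the sample size $N$ grows. It does not describe curves that vary in about as many directions as there are observations.

Kutta, Dörnemann and Kokoszka (2026) proposed a model for such rough curves. The covariance has spikes $s_1>\dots>s_K$, followed by bulk eigenvalues $b(1/N),b(2/N),\dots$. For Gaussian data they found a threshold at which FPCA breaks down. Two questions remain. Could another method do better? And what is possible under fourth moment conditions alone? The second question matters for their river discharge data, since a flood year can have large scores in many directions at once.

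Two examples show the effect of such dependence. In both, $X^\circ$ is a centered Gaussian curve from the model, with eigenfunctions $e_j$, and $X$ has the same covariance as $X^\circ$.

**Example 1** Let $X=\sigma X^\circ$, where $\sigma$ is independent of $X^\circ$ and $\mathbb E\sigma^2=1$. Let $\sigma^2$ equal $N^{1/8}$ with probability $N^{-1/2}$, and a constant otherwise. All fourth moments are within a factor $1+N^{-1/4}$ of their Gaussian values. Yet FPCA is asymptotically uninformative, however large the fixed spikes are (Proposition 2.3).

**Example 2** Rare large curves are not the only difficulty. Take $s_1=7/2$, $s_2=3$ and $b=1_{[0,1/2]}$. By a fair coin toss, let $X$ be $\sqrt2$ times either the component of $X^\circ$ along $e_1$ or the component orthogonal to $e_1$. All projections are subgaussian, with kurtosis at most $6$.

The empirical covariance splits into two blocks. Its eigenvalue along $e_1$ tends to $7/2$. The other block is a spiked Wishart matrix with aspect ratio tending to one. It has a bulk filling $[0,4]$ and an outlier at $9/2$ (Benaych-Georges and Nadakuditi, 2011). The scree plot therefore shows one well-separated component. Nevertheless, with probability tending to one, any fixed number of leading empirical eigenfunctions are orthogonal to $e_1$.

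**Interpretation** For rough data, the success of FPCA is not determined by the covariance. The examples leave open whether the information on $e_1$ has been lost, or whether FPCA merely fails to use it.

**Main contributions** We answer both questions in the minimax sense, with arbitrary unknown eigenfunctions. *Over all distributions in the model with kurtosis at most $3\kappa$, the eigenfunction of a spike $s$ can be partly recovered if and only if*
$$\kappa\int_0^\infty\Big(\frac{b(x)}{s-b(x)}\Big)^2dx<1 .$$
For $\kappa=1$ this is the threshold of Kutta et al., so no method can improve on it uniformly. Under the corresponding bound on mixed fourth moments, we also find the exact minimax accuracy: dependence among the scores costs precisely a factor $\kappa$ in sample size.

A single estimator attains these limits for all $\kappa$ and $b$. Above the threshold, it restores the classical rate $N^{-1/2}$ for the spikes and for matrix elements of their eigenprojections. In Example 2, both spikes lie above the threshold.

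**Organization of the paper** Section 2 contains the model, the results and their relation to earlier work. The proofs are in Section A of the Supplement. Section B states the background results that they use.

## 2 Main results

We fix notation in Section 2.1 and the model in Section 2.2. Section 2.3 gives the phase transition, Section 2.4 the estimator, and Section 2.5 a diagnostic for its accuracy.

### 2.1 Definitions and notations

We work in $L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator norm is $\|\cdot\|_{\mathcal L}$. The Hilbert–Schmidt inner product and norm are $\langle\cdot,\cdot\rangle_{\mathcal S}$ and $\|\cdot\|_{\mathcal S}$. We write $(n)_r=n(n-1)\cdots(n-r+1)$.

A centered random function $X$ has covariance operator $C=\mathbb E[X\otimes X]$. FPCA uses the eigenvalues $\hat\lambda_j$ and eigenfunctions $\hat e_j$ of $\widehat C=N^{-1}\sum_iX_i\otimes X_i$. Limits are taken as $N\to\infty$.

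### 2.2 A model for rough data with dependent scores

We use the spectrum of Kutta et al. (2026):
$$C=\sum_{j\ge1}\lambda_j\,e_j\otimes e_j,\qquad \lambda_j=\begin{cases}s_j,&j\le K,\\ b\big((j-K)/N\big),&j>K.\end{cases}\tag{2.1}$$
Put $P_k=e_k\otimes e_k$. Let $\mathcal P_N(\kappa)$ be the class of all laws of centered $X$ that satisfy (2.1) for some orthonormal basis $(e_j)$, together with
$$\mathbb E\langle X,u\rangle^4\le3\kappa\langle Cu,u\rangle^2\quad\text{for all }u.\tag{2.2}$$
Let $\mathcal P^*_N(\kappa)$ be the subclass in which
$$\mathbb E\big[\langle X,u\rangle^2\langle X,v\rangle^2\big]\le\kappa\big(\langle Cu,u\rangle\langle Cv,v\rangle+2\langle Cu,v\rangle^2\big)\quad\text{for all }u,v.\tag{2.3}$$
Both right sides are $\kappa$ times the Gaussian value. By the Cauchy–Schwarz inequality, $\mathcal P_N(\kappa)\subset\mathcal P_N^*(3\kappa)$.

**Remark 2.1.** We compare this setting with earlier work.

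1) Under bounded kurtosis, robust covariance estimators have operator norm error of order $\|C\|_{\mathcal L}(\mathfrak r/N)^{1/2}$, where $\mathfrak r=\operatorname{Tr}[C]/\|C\|_{\mathcal L}$ (Abdalla and Zhivotovskiy, 2024; Oliveira and Rico, 2024). Jirak et al. (2024) treat empirical eigenvectors under heavy tails. Minimax lower bounds are due to Cai et al. (2013) and Wahl (2020), among others. When $\mathfrak r$ is of order $N$, as in (2.1), these bounds hold only up to constants and cannot locate a threshold.

2) The sharp theory that began with Baik et al. (2005) was developed for independent scores. Recent local laws replace independence by concentration of quadratic forms (Fan et al., 2026; Ma and Misiakiewicz, 2026). Condition (2.2) implies neither property, as Example 2 shows.

3) For white Gaussian noise, the classical threshold is known to be optimal for detection (Onatski et al., 2013; Perry et al., 2018). Hong et al. (2023) find the best weighted PCA when independent noise has a variance that differs between observations. To our knowledge, the minimax threshold under (2.2) is new even for the finite-dimensional spiked model $b=1_{[0,y]}$, where it equals $1+\sqrt{\kappa y}$.

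### 2.3 A phase transition for all estimators

**Preliminaries** For $s>b(0)$, define
$$I(s)=\int_0^\infty\Big(\frac{b(x)}{s-b(x)}\Big)^2dx,\qquad \alpha_\kappa(s)=\frac{\max\{1-\kappa I(s),0\}}{1+\kappa\int_0^\infty\frac{b(x)}{s-b(x)}dx}.$$
We call $s_k$ *supercritical* if $\kappa I(s_k)<1$. Since $I$ decreases, the supercritical spikes are $s_1,\dots,s_M$ for some $0\le M\le K$.

The best guaranteed accuracy over a class $\mathcal P$ is
$$\mathcal A_k(\mathcal P)=\sup_{\check e}\ \inf_{\mathsf P\in\mathcal P}\ \mathbb E_{\mathsf P}\langle\check e,e_k\rangle^2 .$$
The supremum runs over all unit-norm estimators based on $N$ curves. They may be randomized and may depend on $b$, $\kappa$ and the spikes.

**Mathematical results** We make two assumptions.

- **(A-1)** (On the parameters) The function $b:[0,\infty)\to[0,\infty)$ is non-increasing with $0<\int b<\infty$. Moreover, $s_1>\dots>s_K>b(0)$ and $\kappa\ge1$. None of these depends on $N$.
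- **(A-2)** (On the data) $X_1,\dots,X_N$ are i.i.d. with a law in $\mathcal P_N(\kappa)$.

**Theorem 2.2.** *Assume (A-1) and (A-2), and let $k\le K$.*

*(i) If $\kappa I(s_k)\ge1$, then $\mathcal A_k(\mathcal P_N(\kappa))\to0$.*

*(ii) If $\kappa I(s_k)<1$, then $\liminf\mathcal A_k(\mathcal P_N(\kappa))\ge\alpha_\kappa(s_k)/\sqrt3>0$.*

*(iii) In both cases, $\mathcal A_k(\mathcal P^*_N(\kappa))\to\alpha_\kappa(s_k)$.*

Ordinary FPCA does not come close to this guarantee.

**Proposition 2.3.** *Assume (A-1) and (A-2) with $\kappa>1$. For every $k\le K$,*
$$\inf_{\mathsf P\in\mathcal P_N^*(\kappa)}\mathbb E_{\mathsf P}\langle\hat e_k,e_k\rangle^2\to0 .$$

**Interpretation for FPCA** In the notation of Kutta et al., the condition $I(s)<1$ reads $s\,\xi(\infty)>1$, and then $\alpha_1(s)=s\psi'(s)/\psi(s)$. This is their Gaussian limit for $\langle\hat e_k,e_k\rangle^2$. (Their theorem displays it without the square, but their proof concerns the square.) Replacing $N$ by $N/\kappa$ multiplies every integral over the bulk by $\kappa$. Hence $\alpha_\kappa$ is the accuracy of FPCA for $N/\kappa$ Gaussian curves.

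The least favorable laws make this literal. They produce a rescaled Gaussian curve with probability $1/\kappa$ and the zero curve otherwise. Part (iii) says that no dependence allowed by (2.3) is more harmful than this loss of observations.

### 2.4 An optimal estimator

The power method finds $e_1$ from a high power of $C$. For rough data, $\widehat C^m$ is badly biased for $C^m$, because the same curve can occur several times in a product. We keep only the products of distinct curves.

Let $n'=\lfloor N/\log N\rfloor$ and $n=N-n'$. For $m\ge1$, put
$$U[x^m]=\frac1{(n)_m}\sum_{\substack{i_1,\dots,i_m\le n\\ \text{distinct}}}(X_{i_1}\otimes X_{i_1})\cdots(X_{i_m}\otimes X_{i_m}).$$
Extend $U$ linearly to real polynomials $p$ with $p(0)=0$. For deterministic $p$, the operator $U[p]$ is a self-adjoint, unbiased estimator of $p(C)$. Define $U'$ in the same way from the last $n'$ curves.

Set $d=\lceil\log N\rceil$ and $l=\lceil\sqrt{\log N}\rceil$. Let $J$ be an integer, by default $J=\lfloor\sqrt{\log N}\rfloor$. For $k=1,2,\dots$, proceed as follows.

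1. *Eigenvalue.* With $p_k(x)=\big(x^J\prod_{j<k}(x-\tilde s_j)\big)^d$, put
$$\tilde s_k=\frac{\langle U[xp_k],U[p_k]\rangle_{\mathcal S}}{\|U[p_k]\|_{\mathcal S}^2}.$$
2. *Eigenprojection.* With $f_k=1-\big(1-p_k/p_k(\tilde s_k)\big)^2$, put $\tilde P_k=U[f_k]$.
3. *Eigenfunction.* Let
$$g_k(x)=\Big(\frac x{\tilde s_k}\Big)^l\prod_{j<k}\frac{x-\tilde s_j}{\tilde s_k-\tilde s_j}.$$
Denote the largest eigenvalue of $\tilde P_kU'[g_k]\tilde P_k$ by $1/\tilde\alpha_k$, and a corresponding unit eigenfunction by $\tilde e_k$.

If a denominator vanishes, the output is defined arbitrarily.

**Theorem 2.4.** *Assume (A-1) and (A-2), and let $k\le M$. There is a constant $J_0$, depending only on the parameters in (A-1), such that the following holds whenever $J_0\le J\le\sqrt{\log N}$ for large $N$.*

*(i) Uniformly over $\mathcal P_N(\kappa)$, we have $\tilde s_k=s_k+O_{\mathbb P}(N^{-1/2})$.*

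*(ii) Uniformly over $\mathcal P_N(\kappa)$ and deterministic unit vectors $u,v$,*
$$\langle\tilde P_ku,v\rangle=\langle e_k,u\rangle\langle e_k,v\rangle+O_{\mathbb P}(N^{-1/2}).$$

*(iii) We have*
$$\liminf_N\inf_{\mathcal P_N^*(\kappa)}\mathbb E\langle\tilde e_k,e_k\rangle^2\ge\alpha_\kappa(s_k),\qquad \liminf_N\inf_{\mathcal P_N(\kappa)}\mathbb E\langle\tilde e_k,e_k\rangle^2\ge\frac{\alpha_\kappa(s_k)}{\sqrt3}.$$

The default $J$ satisfies the condition and involves no unknown quantity. In particular, $\tilde e_k$ loses nothing asymptotically against FPCA when the data happen to be Gaussian.

**Proposition 2.5.** *Under the assumptions of Theorem 2.4, let $J$ be a sufficiently large constant. Then a randomized version of the estimators satisfies Theorem 2.4 and Proposition 2.7 below. Given the inner products $\langle X_i,X_j\rangle$, it requires $N^{O(J^2)}$ operations on $N\times N$ matrices.*

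**Proof techniques** Products over distinct observations were used by Kong and Valiant (2017) to estimate traces of powers of a covariance matrix. Sums over self-avoiding paths of logarithmic length reach sharp thresholds in block models (Massoulié, 2014; Hopkins and Steurer, 2017). The closest precedent is Ding, Hopkins and Steurer (2020), who treat a rank-one signal in a symmetric matrix with independent heavy-tailed noise entries. Proposition 2.5 follows the last two papers in using the color coding of Alon et al. (1995).

Our data have no independent entries, and the proof has three parts.

1) Under (2.2), each additional curve in a product multiplies the bound on its second moment by essentially $\kappa$ times the Gaussian factor. The naive loss would be $3\kappa$.

2) Two products that contain the same curves in substantially different orders are almost orthogonal. We prove this from fourth moments alone.

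3) A contour integral yields an expansion of $U[p]$ for all polynomials at once. This allows $p$ to depend on the data.

**Remark 2.6.** We comment on the scope of the results.

1) The impossibility statements cover every form of pre-smoothing, but they concern the worst case over eigenfunctions. They do not exclude gains from prior knowledge that $e_k$ is smooth.

2) On $\mathcal P_N(\kappa)$ the threshold is exact, while the accuracy is determined up to the factor $\sqrt3$. We make no claim about estimating the values of subcritical spikes.

3) The results are asymptotic, and the exponent in Proposition 2.5 is large. We have not studied finite-sample performance.

### 2.5 Diagnostic tools

The number $\alpha_\kappa(s_k)$ is a worst-case guarantee. A user will also want to know the accuracy reached on the sample at hand. Step 3 provides it.

**Proposition 2.7.** *Under the assumptions of Theorem 2.4, $\tilde\alpha_k-\langle\tilde e_k,e_k\rangle^2\to0$ in probability, uniformly over $\mathcal P_N(\kappa)$.*

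This statement presupposes $k\le M$, so it is not a test of supercriticality.

# Supplement

## A Proofs and technical details

We fix an arbitrary sequence of laws in $\mathcal P_N(\kappa)$, which gives the stated uniformity. Constants $c$ depend only on the parameters in (A-1) and may change between occurrences. Throughout, $N$ is large. Operators act on the complexified space, and $\|\cdot\|_\theta$ is the $L^\theta$-norm of a random variable. We put $\beta=1$ if the laws belong to $\mathcal P_N^*(\kappa)$, and $\beta=\sqrt3$ otherwise.

Let $\Delta_i=X_i\otimes X_i-C$. For $r\ge1$ and deterministic bounded operators $B_0,\dots,B_r$, define
$$T(B_0,\dots,B_r)=\frac1{(n)_r}\sum_{\substack{i_1,\dots,i_r\le n\\\text{distinct}}}B_0\Delta_{i_1}B_1\cdots\Delta_{i_r}B_r .$$
For a permutation $\pi$ of $\{1,\dots,r\}$, let $W_\pi=B_0\Delta_{\pi(1)}B_1\cdots\Delta_{\pi(r)}B_r$. Summands with different index sets are orthogonal, since $\mathbb E\Delta_i=0$. Hence
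$$\mathbb E\|T(B_0,\dots,B_r)\|_{\mathcal S}^2=\frac1{(n)_r}\sum_\pi\mathbb E\langle W_{\rm id},W_\pi\rangle_{\mathcal S}.\tag{A.1}$$
We bound the right side in terms of
$$D_0=B_0C^{1/2},\qquad D_t=C^{1/2}B_tC^{1/2}\ \ (0<t<r),\qquad D_r=C^{1/2}B_r,$$
and of the quantity
$$\nu(D)^2=\kappa\big(\|D\|_{\mathcal S}^2+5\|D\|_{\mathcal L}^2\big).$$

In the next two lemmas we may project $X$ on finitely many eigenfunctions with positive eigenvalues. This preserves (2.2) and (2.3) and does not increase the norms of the $D_t$. Since (2.2) implies $\mathbb E\|X\|^4<\infty$, the resulting bounds pass to the limit.

Thus we assume $X=C^{1/2}Z$, where $Z$ is a finite-dimensional real vector with identity covariance. With $\Xi_i=Z_iZ_i^\top-\operatorname{Id}$,
$$W_\pi=D_0\Xi_{\pi(1)}D_1\cdots\Xi_{\pi(r)}D_r .$$
The arguments apply to arbitrary complex matrices $D_t$ of compatible sizes.

### A.1 Analysis of a single product

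**Lemma A.1.** *(a) We have*
$$\mathbb E\|W_{\rm id}\|_{\mathcal S}^2\le6\kappa\|D_0\|_{\mathcal S}^2\|D_r\|_{\mathcal S}^2\prod_{t=1}^{r-1}\nu(D_t)^2 .$$
*(b) If $B_r=P_k$ with $k\le K$, then*
$$\mathbb E\|W_{\rm id}\|_{\mathcal S}^2\le\beta\kappa s_k\big(\|D_0\|_{\mathcal S}^2+2\|D_0\|_{\mathcal L}^2\big)\prod_{t=1}^{r-1}\nu(D_t)^2 .$$

*Proof.* Let $A\succeq0$ be real, and let $g\sim N(0,A)$ be independent of $Z$. By (2.2),
$$3\,\mathbb E(Z^\top AZ)^2=\mathbb E(g^\top Z)^4\le3\kappa\,\mathbb E\|g\|^4=3\kappa\big(\operatorname{Tr}[A]^2+2\operatorname{Tr}[A^2]\big).$$
Consequently,
$$\|Z^\top AZ\|_2\le\sqrt\kappa\,\big(\operatorname{Tr}[A]+\|A\|_{\mathcal L}\big).\tag{A.2}$$
Taking real parts extends (A.2) to complex Hermitian $A\succeq0$.

Write $A\in\mathcal C(a)$ if $0\preceq A\preceq a(\operatorname{Id}+R)$ for some $R\succeq0$ with $\operatorname{Tr}[R]\le2$. We claim that, for every square integrable $f\ge0$,
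$$H:=\mathbb E[fZZ^\top]\in\mathcal C(a),\qquad a=\sqrt\kappa\,\|f\|_2.\tag{A.3}$$
Let $P$ be the spectral projection of $H$ for the eigenvalues above $a$, and let $h$ be its rank. By the Cauchy–Schwarz inequality and (A.2),
$$\operatorname{Tr}[PH]=\mathbb E[fZ^\top PZ]\le a(h+1).$$
So the positive part of $H-a\operatorname{Id}$ has trace at most $a$, which proves (A.3).

For $A\succeq0$, we have
$$0\preceq\mathbb E[\Xi A\Xi]=\mathbb E[(Z^\top AZ)ZZ^\top]-A\preceq\mathbb E[(Z^\top AZ)ZZ^\top].$$
If $A\in\mathcal C(a)$, then
$$\operatorname{Tr}[DAD^*]\le a\big(\|D\|_{\mathcal S}^2+2\|D\|_{\mathcal L}^2\big),\qquad\|DAD^*\|_{\mathcal L}\le3a\|D\|_{\mathcal L}^2.\tag{A.4}$$
Combining these facts with (A.2) and (A.3) gives
$$A\in\mathcal C(a)\ \Longrightarrow\ \mathbb E[\Xi DAD^*\Xi]\in\mathcal C\big(a\,\nu(D)^2\big).\tag{A.5}$$

Now define $A_r=\mathbb E[\Xi D_rD_r^*\Xi]$ and $A_t=\mathbb E[\Xi D_tA_{t+1}D_t^*\Xi]$. By independence, $\mathbb E\|W_{\rm id}\|_{\mathcal S}^2=\operatorname{Tr}[D_0A_1D_0^*]$. From (A.2) and (A.3) we get $A_r\in\mathcal C(2\kappa\|D_r\|_{\mathcal S}^2)$. Iterating (A.5) and then using (A.4) proves (a).

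In case (b), $A_r\preceq s_k\mathbb E[(e_k^\top Z)^2ZZ^\top]$. By (2.2) and (A.3), this matrix lies in $\mathcal C(\sqrt3\kappa s_k)$. Under (2.3) it is at most $\kappa s_k(\operatorname{Id}+2P_k)$, so it lies in $\mathcal C(\kappa s_k)$. The same iteration proves (b). ∎

### A.2 Analysis of permuted products

**Lemma A.2.** *Let $0<\epsilon\le1$ and $a_t\ge\nu(D_t)$ for $0<t<r$. Put*
$$\Pi=\|D_0\|_{\mathcal S}^2\|D_r\|_{\mathcal S}^2\prod_{t=1}^{r-1}a_t^2 .$$
*There is a constant $c_0$, depending only on $\kappa$, with the following properties.*

*(a) Suppose that $\|D_t\|_{\mathcal L}\le\epsilon a_t$ for all but at most two $t\in\{1,\dots,r-1\}$, and that $c_0r\epsilon^{1/16}\le1$. Then $\sum_\pi|\mathbb E\langle W_{\rm id},W_\pi\rangle_{\mathcal S}|\le c_0\Pi$.*

*(b) Suppose that $\|D_t\|_{\mathcal L}\le\epsilon a_t$ for all $0<t<r$, that $\|D_0\|_{\mathcal L}\le\epsilon\|D_0\|_{\mathcal S}$, and that $D_r$ has rank one. Then $|\mathbb E\langle W_{\rm id},W_\pi\rangle_{\mathcal S}|\le c_0^r\epsilon\Pi$ for every $\pi\ne{\rm id}$.*

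*Proof.* In this proof, $c$ depends only on $\kappa$. Put $L^2=2\sqrt\kappa$, and let $Z'$ be an independent copy of $Z$. By (A.2) and conditioning,
$$\big\|\,\|DZ\|\,\big\|_4\le L\|D\|_{\mathcal S},\qquad\|Z^\top DZ'\|_4\le L^2\|D\|_{\mathcal S}.\tag{A.6}$$

Fix $\pi$. Call $t\in\{1,\dots,r-1\}$ a *break* if $t$ and $t+1$ are not neighbors in the list $\pi(1),\dots,\pi(r)$. Suppose there are $j$ breaks. They cut $\{1,\dots,r\}$ into $j+1$ blocks. Each block occupies consecutive places in the list, in increasing or decreasing order. Call the first and last elements of the blocks *nodes*.

**Step 1: factorization.** For every bilinear form $\mathsf b$,
$$\mathbb E\,\mathsf b(\Xi,\Xi)=\mathbb E\,\mathsf b(ZZ^\top,ZZ^\top)-\mathbb E\,\mathsf b(ZZ^\top,Z'Z'^\top).$$
Apply this identity at each node. Then $\mathbb E\langle W_{\rm id},W_\pi\rangle_{\mathcal S}$ becomes a signed sum of at most $4^{j+1}$ terms. In each term, at every node $v$, the matrix $\Xi_v$ is replaced by $Z_vZ_v^\top$ in the first product and by $Y_vY_v^\top$ in the second. Here $Y_v$ is either $Z_v$ or an independent copy. The pairs $\omega_v=(Z_v,Y_v)$ are independent.

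Fix one such term. Its first product equals
$$(D_0Z_1)(Z_r^\top D_r)\prod_{\text{breaks }t}Z_t^\top D_tZ_{t+1}\prod_{\text{blocks}}\phi .$$
Here $\phi=1$ for a block with one element, while for a block $\{v,\dots,v'\}$ with $v<v'$,
$$\phi=Z_v^\top D_v\Xi_{v+1}\cdots\Xi_{v'-1}D_{v'-1}Z_{v'} .$$
The second product has the same form, with the vectors $Y_v$ and scalars $\phi'$.

Take the inner product and integrate out all variables that are not nodes. This leaves a product of scalar factors, each depending on at most two nodes. We give each factor a weight $w\in\{1,2\}$ and bound its $L^{4/w}$-norm.

- *Links.* There are $2j$ factors of the form $Z_t^\top D_tZ_{t+1}$ or $Y_{\pi(t)}^\top D_tY_{\pi(t+1)}$, up to conjugation. They have weight 1. By (A.6), their $L^4$-norms are at most $L^2a_t$.
- *Block factors.* Each block with at least two elements gives $\mathbb E[\phi\overline{\phi'}\mid\omega_v,\omega_{v'}]$, with weight 2. Its $L^2$-norm is at most $6\kappa L^4$ times the product of the $a_t$ over all occurrences of the $D_t$ in $\phi$ and $\phi'$. For two elements this follows from (A.6) and the Cauchy–Schwarz inequality. For longer blocks, use the conditional Cauchy–Schwarz inequality. Then apply Lemma A.1(a) to $\phi$, with end matrices $Z_v^\top D_v$ and $D_{v'-1}Z_{v'}$, and likewise to $\phi'$. The resulting bound contains two vector norms at each of the two independent nodes, and (A.6) controls them.
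- *Boundary factors.* The factor $\langle D_0Z_1,D_0Y_{\pi(1)}\rangle$ has weight 2 if $\pi(1)=1$, with $L^2$-norm at most $L^2\|D_0\|_{\mathcal S}^2$. Otherwise it has weight 1, with $L^4$-norm at most $L^2\|D_0\|_{\mathcal L}\|D_0\|_{\mathcal S}$. The factor involving $D_r$, $Z_r$ and $Y_{\pi(r)}$ is treated in the same way.

At every node, the weights of the factors that involve it add up to 4. Finner's inequality (Lemma B.1) therefore gives the bound $c^{j+1}\Pi$.

**Step 2: a gain from the breaks.** Call a break $t$ *usable* if $\|D_t\|_{\mathcal L}\le\epsilon a_t$ and its link $Z_t^\top D_tZ_{t+1}$ is the only factor that involves both $t$ and $t+1$. By the definition of a break, no block factor and no link of the second product involves both. A boundary factor can do so only if $t\in\{1,r-1\}$.

Suppose there are at least $i$ usable breaks. We select at least $i/16$ of them such that their node pairs are disjoint and no factor involves nodes from two different pairs. This can be done greedily. A pair and its neighbors comprise at most 8 nodes, and each node belongs to at most two breaks.

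Condition on all nodes outside the selected pairs. The expectation then factorizes over the pairs. For a selected $t$, let $f$ and $g$ be the products of the other factors at $t$ and at $t+1$. Hölder's inequality and (A.6) give $\|\mathbb E[fZ_t]\|\le L\|f\|_{4/3}$, and likewise for $g$. Hence, conditionally,
$$\big|\mathbb E[f\,Z_t^\top D_tZ_{t+1}\,g]\big|=\big|\mathbb E[fZ_t]^\top D_t\,\mathbb E[gZ_{t+1}]\big|\le L^2\epsilon a_t\|f\|_{4/3}\|g\|_{4/3}.$$

The factors in $f$ have total weight 3. So $\|f\|_{4/3}$ is at most the product of their $L^{4/w}$-norms with respect to $\omega_t$. Each of these partial norms depends on at most one unselected node, and its $L^{4/w}$-norm equals that of the original factor. The same holds for $g$. Applying Finner's inequality to the unselected nodes, we recover the bound of Step 1 with an extra factor $\epsilon$ for each selected break. Thus
$$|\mathbb E\langle W_{\rm id},W_\pi\rangle_{\mathcal S}|\le c^{j+1}\epsilon^{\lceil i/16\rceil}\,\Pi.\tag{A.7}$$

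**Step 3: proof of (a).** Outside a fixed set of at most four positions, every break is usable. A given set of $j$ breaks arises from at most $(j+1)!\,2^{j+1}$ permutations. Grouping the permutations by their number $i$ of breaks outside the fixed set, we bound the sum by
$$16\,\Pi\sum_{i\ge0}\binom ri(i+5)!\,(2c)^{i+5}\epsilon^{i/16}\le16(2c)^5\,\Pi\sum_{i\ge0}(i+5)^5\big(2cr\epsilon^{1/16}\big)^i .$$
This is at most $c_0\Pi$ if $c_0$ is large enough.

**Step 4: proof of (b).** If $\pi(1)\ne1$, the left boundary factor already supplies the factor $\epsilon$ in Step 1. If $\pi(1)=1$ and $\pi\ne{\rm id}$, there is a break. The left boundary factor then involves only one node. Since $D_r$ has rank one, the right boundary factor splits into two linear forms, each of weight 1 and each involving one node. So the break is usable, and (A.7) applies with $i=1$. ∎

### A.3 Analysis of $U[p]$

Assume $M\ge1$. Fix $z<s_M$ with $\kappa I(z)<1$, such that $z$ exceeds $b(0)$ and all spikes after the $M$th. Fix $\varrho\in(0,1)$ with $\kappa I(z)<\varrho^2$. Put
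$$\bar m=\lfloor\log^2N\rfloor,\qquad\delta=N^{-1/4}.$$

**Lemma A.3.** *There are random self-adjoint operators $Q_1,\dots,Q_M$ and a random variable $\Gamma\ge0$, with $\mathbb E\|Q_k\|_{\mathcal S}\le c$ and $\mathbb E\Gamma\le c$, such that the following holds.*

*(a) Simultaneously for all real polynomials $p$ of degree at most $\bar m$ with $p(0)=0$,*
$$\Big\|U[p]-\sum_{k\le M}p(s_k)Q_k\Big\|_{\mathcal S}\le\Gamma\Big\{\sqrt N\max_{|\zeta|=z}|p(\zeta)|+\sum_{k\le M}\Big(\frac{|p(s_k)|}{\sqrt N}+\delta\max_{|\zeta-s_k|=\delta}|p(\zeta)-p(s_k)|\Big)\Big\}.$$

*(b) For deterministic unit vectors $u,v$, we have $\mathbb E|\langle(Q_k-P_k)u,v\rangle|\le cN^{-1/2}$.*

*(c) $Q_ke_k=e_k+\eta_k$, where $\eta_k\perp e_k$ and $\limsup\mathbb E\|\eta_k\|^2\le\beta\big(1/\alpha_\kappa(s_k)-1\big)$.*

*Proof.* Let $G=G(\zeta)=(\zeta-C)^{-1}$. Substituting $X_i\otimes X_i=C+\Delta_i$ gives
$$U[x^m]=C^m+\sum_{r=1}^m\ \sum_{m_0+\dots+m_r=m-r}T(C^{m_0},\dots,C^{m_r}).$$
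Expanding $G$ in powers of $1/\zeta$, we obtain
$$U[p]=p(C)+\frac1{2\pi\mathrm i}\oint_{|\zeta|=2s_1}p(\zeta)R(\zeta)\,d\zeta,\qquad R(\zeta)=\sum_{r=1}^{\bar m}T(\underbrace{G,\dots,G}_{r+1}).\tag{A.8}$$
Terms with $r>\deg p$ integrate to zero.

**A bound for the terms.** Choose $\delta_0>0$ such that the closed discs of radius $2\delta_0$ around $s_1,\dots,s_M$ are disjoint and lie in $\{z<|\zeta|<2s_1\}$. The operator $G_k=G-P_k/(\zeta-s_k)$ is holomorphic on the $k$th disc. Call $B$ *regular* if one of the following holds:

- $B=G(\zeta)$, where $z\le|\zeta|\le2s_1$ and $\min_{k\le M}|\zeta-s_k|\ge\delta$;
- $B=G_k(\zeta)$, where $|\zeta-s_k|\le\delta_0$.

Since $b$ is non-increasing, $\sum_{j>K}\lambda_j\le N\int b$, and $\sum_{j>K}\lambda_j^2/|\zeta-\lambda_j|^2\le NI(z)$ for $|\zeta|\ge z$. Every regular $B$ commutes with $C$ and therefore satisfies
$$\|BC^{1/2}\|_{\mathcal S}^2\le cN,\qquad\|BC\|_{\mathcal L}\le cN^{1/4},\qquad\nu(BC)^2\le\kappa NI(z)+c\sqrt N\le a^2,$$
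where $a^2=\varrho^2(n-\bar m)$.

Suppose that $h\le2$ of the operators $B_0,\dots,B_r$ equal $P_k$ and that the others are regular. Apply Lemma A.2(a) with $\epsilon=cN^{-1/4}$, taking $a_t=a$ at regular positions and $a_t=c$ at the others. Its condition holds for all $r\le\bar m$. Since $(n)_r\ge(a/\varrho)^{2r}$, identity (A.1) yields
$$\big(\mathbb E\|T(B_0,\dots,B_r)\|_{\mathcal S}^2\big)^{1/2}\le c\,\varrho^rN^{(1-h)/2}.\tag{A.9}$$

**Proof of (a).** Deform the contour in (A.8) into the circle $|\zeta|=z$ and small circles around $s_1,\dots,s_M$. By (A.9), $\mathbb E\|R(\zeta)\|_{\mathcal S}\le c\sqrt N$ on $|\zeta|=z$. By the Schwarz lemma,
$$\Big\|p(C)-\sum_{k\le M}p(s_k)P_k\Big\|_{\mathcal S}\le\frac{\|C\|_{\mathcal S}}z\max_{|\zeta|=z}|p|\le c\sqrt N\max_{|\zeta|=z}|p| .$$
These two bounds account for the first term in (a).

Near $s_k$, insert $G=G_k+P_k/(\zeta-s_k)$, and sort the terms by the first and last occurrence of $P_k$. This gives
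$$R(\zeta)=F_0(\zeta)+\frac{F_1(\zeta)}{\zeta-s_k}+\frac{F_2(\zeta)}{(\zeta-s_k)^2}.$$
In $F_0$, all arguments of $T$ are $G_k$. In $F_1$, exactly one is $P_k$ and the others are $G_k$. In $F_2$, two are $P_k$, those between them are $G$, and the others are $G_k$. For each $r$ there are at most $(r+1)^2$ terms.

The functions $F_0$ and $F_1$ are holomorphic on the disc, so they contribute exactly $p(s_k)F_1(s_k)$ to the integral. Define
$$Q_k=P_k+F_1(s_k).$$
This operator is self-adjoint, because taking adjoints reverses the arguments of $T$. By (A.9), $\mathbb E\|Q_k\|_{\mathcal S}\le c$.

The function $F_2$ is holomorphic on the punctured disc. By (A.9), $\mathbb E\|F_2(\zeta)\|_{\mathcal S}\le cN^{-1/2}$ for $\delta\le|\zeta-s_k|\le\delta_0$. We write its contribution as
$$\frac{p(s_k)}{2\pi\mathrm i}\oint_{|\zeta-s_k|=\delta_0}\frac{F_2(\zeta)\,d\zeta}{(\zeta-s_k)^2}+\frac1{2\pi\mathrm i}\oint_{|\zeta-s_k|=\delta}\frac{(p(\zeta)-p(s_k))F_2(\zeta)\,d\zeta}{(\zeta-s_k)^2}.$$
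Since $N^{-1/2}/\delta=\delta$, these integrals give the remaining terms in (a).

To define $\Gamma$, add $1$, the average of $N^{-1/2}\|R\|_{\mathcal S}$ over $|\zeta|=z$, and the averages of $N^{1/2}\|F_2\|_{\mathcal S}$ over the $2M$ circles just used. Then multiply by a large constant. This variable does not depend on $p$.

**Proof of (b).** In each term of $F_1(s_k)$, replace $B_0$ by $(v\otimes v)B_0$ and $B_r$ by $B_r(u\otimes u)$. Then $\|D_0\|_{\mathcal S}$ and $\|D_r\|_{\mathcal S}$ are bounded by $c$. Lemma A.2(a), with all $a_t=a$, bounds the root mean square of the term by $c\varrho^rN^{-1/2}$. Summing over the terms proves (b).

**Proof of (c).** Let $S=G_k(s_k)$. Since $Se_k=0$, only the terms with $P_k$ in the last position act on $e_k$. Thus
$$\eta_k=\sum_{r=1}^{\bar m}\eta_{k,r},\qquad\eta_{k,r}=T(S,\dots,S,P_k)e_k\perp e_k,$$
with $r$ copies of $S$ in the $r$th summand. Summands with different $r$ are orthogonal in mean square, and $\mathbb E\|\eta_{k,r}\|^2\le c\varrho^{2r}$ by (A.9).

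Fix $r$, and put $V=\int s_kb/(s_k-b)^2$. The operators $D_0=SC^{1/2}$ and $D_t=SC$ have bounded operator norms. Moreover, $\|D_0\|_{\mathcal S}^2$ is of exact order $N$, and
$$s_k\|D_0\|_{\mathcal S}^2\le NV+c,\qquad\nu(D_t)^2\le\kappa NI(s_k)+c .$$
By Lemma A.2(b) with $a_t=a$ and $\epsilon=cN^{-1/2}$, the permutations $\pi\ne{\rm id}$ contribute $o(1)$ to (A.1). Lemma A.1(b) then gives
$$\limsup\mathbb E\|\eta_{k,r}\|^2\le\beta\kappa V\big(\kappa I(s_k)\big)^{r-1}.$$
The geometric bound allows us to sum over $r$, so
$$\limsup\mathbb E\|\eta_k\|^2\le\frac{\beta\kappa V}{1-\kappa I(s_k)}.$$
Since $V-I(s_k)=\int b/(s_k-b)$, the right side equals $\beta(1/\alpha_\kappa(s_k)-1)$. ∎

### A.4 Proofs of Theorem 2.4 and Proposition 2.7

All polynomials below have degree at most $2(J+K)d\le\bar m$. Let $\mathbb D_j$ be the closed disc of radius $\delta$ around $s_j$.

**Analysis of eigenvalues.** We prove (i) by induction on $k$. By the induction hypothesis, we may restrict attention to the event that $|\tilde s_j-s_j|\le\delta$ for all $j<k$. Put
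$$\bar p=\frac{p_k}{p_k(s_k)}=\chi^d,\qquad\chi(\zeta)=\Big(\frac\zeta{s_k}\Big)^J\prod_{j<k}\frac{\zeta-\tilde s_j}{s_k-\tilde s_j}.$$

On $|\zeta|=z$ and on $\mathbb D_j$ for $k<j\le M$, we have $|\chi|\le c\theta^J$ with a fixed $\theta<1$. This is at most $e^{-2}$ if $J_0$ is large. On $\mathbb D_j$ for $j<k$, we have $|\chi|\le c^J\delta\le e^{-2}$, because $J\le\sqrt{\log N}$. Hence $|\bar p|\le N^{-2}$ on all these sets.

On $\mathbb D_k$, the polynomial $\bar p$ is a product of at most $\bar m$ factors $1+O(|\zeta-s_k|)$. Therefore
$$|\bar p(\zeta)-1|\le c\bar m|\zeta-s_k|\le1\quad\text{on }\mathbb D_k.\tag{A.10}$$

Lemma A.3(a) holds for all polynomials simultaneously, so it applies to these random ones. It gives
$$\|U[\bar p]-Q_k\|_{\mathcal S}=o_{\mathbb P}(1),\qquad\|U[(x-s_k)\bar p]\|_{\mathcal S}=O_{\mathbb P}(\delta^2)=O_{\mathbb P}(N^{-1/2}).$$
Also $\|Q_k\|_{\mathcal S}\ge\langle Q_ke_k,e_k\rangle=1$. Thus
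$$|\tilde s_k-s_k|\le\frac{\|U[(x-s_k)\bar p]\|_{\mathcal S}}{\|U[\bar p]\|_{\mathcal S}}=O_{\mathbb P}(N^{-1/2}).$$

**Analysis of eigenprojections.** We have $f_k=1-(1-\bar p/\bar p(\tilde s_k))^2$. By (i) and (A.10), $f_k(s_k)=1+O_{\mathbb P}(\bar m^2/N)$, and $f_k=1+O_{\mathbb P}(\bar m^2\delta^2)$ uniformly on $\mathbb D_k$. On the other discs and on $|\zeta|=z$, we have $f_k=O_{\mathbb P}(N^{-2})$. Lemma A.3(a) yields
$$\|\tilde P_k-Q_k\|_{\mathcal S}=O_{\mathbb P}(N^{-1/2}).\tag{A.11}$$
Together with Lemma A.3(b), this proves (ii).

**Analysis of eigenfunctions.** Condition on the first $n$ curves, and assume $|\tilde s_j-s_j|\le\delta$ for $j\le k$. Then $g_k(s_k)=1+O(l\delta)$. Moreover, $|g_k(s_j)|\le c^l\delta$ for $j<k$, and $|g_k(\lambda_j)|\le c\theta^l$ for $j>k$ with a fixed $\theta<1$. Hence $\|g_k(C)-P_k\|_{\mathcal L}\to0$.

Write $A=\tilde P_k$, and let $T'$ be the analogue of $T$ for the last $n'$ curves. By the Cauchy–Schwarz inequality, each summand in (A.1) has modulus at most $\mathbb E\|W_{\rm id}\|_{\mathcal S}^2$. So for $|\zeta|=2s_1$ and $r\le l+K$, Lemma A.1(a) gives the conditional bound
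$$\mathbb E\|T'(AG,G,\dots,G,GA)\|_{\mathcal S}^2\le\frac{c\,r!\,(cN)^{r-1}}{(n')_r}\|A\|_{\mathcal S}^4\le\frac{(cr\log N)^r}N\|A\|_{\mathcal S}^4\le N^{-1+o(1)}\|A\|_{\mathcal S}^4 .$$
On this circle $|g_k|\le c^l=N^{o(1)}$, and $\|A\|_{\mathcal S}=O_{\mathbb P}(1)$. Formula (A.8) for $U'$ therefore shows that $\|A(U'[g_k]-g_k(C))A\|_{\mathcal S}=o_{\mathbb P}(1)$. With (A.11), we obtain in operator norm
$$\tilde P_kU'[g_k]\tilde P_k=Q_kP_kQ_k+o_{\mathbb P}(1)=(e_k+\eta_k)\otimes(e_k+\eta_k)+o_{\mathbb P}(1).$$

The rank-one operator on the right has eigenvalue $1+\|\eta_k\|^2\ge1$. The Weyl and Davis–Kahan inequalities give
$$\tilde\alpha_k=\frac1{1+\|\eta_k\|^2}+o_{\mathbb P}(1),\qquad\langle\tilde e_k,e_k\rangle^2=\frac1{1+\|\eta_k\|^2}+o_{\mathbb P}(1).$$
This proves Proposition 2.7. By bounded convergence, Jensen's inequality and Lemma A.3(c),
$$\liminf\mathbb E\langle\tilde e_k,e_k\rangle^2\ge\frac1{1+\beta(1/\alpha_\kappa(s_k)-1)}\ge\frac{\alpha_\kappa(s_k)}\beta .$$
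This proves (iii). ∎

### A.5 Proof of Theorem 2.2

In view of Theorem 2.4(iii) and the inclusion $\mathcal P_N^*(\kappa)\subset\mathcal P_N(\kappa)$, it remains to show that
$$\limsup\mathcal A_k(\mathcal P_N^*(\kappa))\le\alpha_\kappa(s),\qquad s=s_k,\quad k\le K.\tag{A.12}$$

**Step 1: reduction to Gaussian data.** Let $X=\sqrt\kappa\,\varepsilon X^\circ$, where $X^\circ\sim N(0,C)$ and $\varepsilon$ is an independent Bernoulli variable with mean $1/\kappa$. This law has covariance $C$ and satisfies (2.3) with equality. A sample of size $N$ from it can be simulated from $n_0=\lceil N/\kappa+N^{2/3}\rceil$ Gaussian curves, except on an event of probability $o(1)$. It suffices to bound the accuracy of estimators based on these Gaussian curves.

Choose $\gamma>0$ with $b(\gamma)>0$ and $y:=\kappa\gamma\ne1$. Put $q=\lfloor\gamma N\rfloor+1$, so that $q/n_0\to y$. Start from a fixed basis. Rotate the $q$ eigenfunctions with indices $k,K+1,\dots,K+q-1$ within their span by a Haar orthogonal matrix, and keep the others fixed. This defines a prior.

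The empirical covariance $\widehat\Sigma$ of the data projected on this span is sufficient. Hence the prior average of $\mathbb E\langle\check e,e_k\rangle^2$ is at most $\mathbb E\|\Phi\|_{\mathcal L}$ for every estimator, where $\Phi=\mathbb E[P_k\mid\widehat\Sigma]$.

**Step 2: reduction to a spectral measure.** By invariance of the prior, $\Phi$ commutes with every orthogonal matrix that commutes with $\widehat\Sigma$. So $\Phi$ acts as a scalar on each eigenspace of $\widehat\Sigma$. If $y<1$, the kernel is almost surely trivial. If $y>1$, the scalar on the kernel is at most $1/(q-n_0)\to0$, since $\operatorname{Tr}[\Phi]=1$.

Let $\mu_N$ be the spectral measure of $\widehat\Sigma$ in the direction $e_k$. On the eigenspace of $x>0$, the scalar is at most $\mathbb E[\mu_N(\{x\})\mid\widehat\Sigma]$. Therefore
$$\mathbb E\|\Phi\|_{\mathcal L}\le\mathbb E\max_{x>0}\mu_N(\{x\})+o(1).\tag{A.13}$$
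The law of $\mu_N$ does not depend on the rotation. We bound its atoms through its weak limit, in the spirit of Noiry (2021).

**Step 3: the atoms of the limit.** In the population eigenbasis, the data matrix is $(\sqrt s\,g,\ Y)$, where $g\sim N(0,\operatorname{Id}_{n_0})$ is independent of $Y$. For $\operatorname{Im}\zeta>0$, the Schur complement formula gives
$$\int\frac{d\mu_N(x)}{x-\zeta}=\frac{-1}{\zeta\big(1+s\,n_0^{-1}g^\top(YY^\top/n_0-\zeta)^{-1}g\big)}.$$
By Chebyshev's inequality and Lemma B.2(a), the normalized quadratic form converges in probability to $m(\zeta)$. The function $w=-1/m$ satisfies
$$\zeta=\Psi(w),\qquad\Psi(w):=w\Big(1+\kappa\int_0^\gamma\frac{b(x)}{w-b(x)}dx\Big).$$
The measures $\mu_N$ are tight by Lemma B.2(b). Hence they converge weakly, in probability, to the measure $\mu$ with Stieltjes transform $-w/(\zeta(w-s))$.

Suppose that $\mu$ has an atom at $x>0$. As $\zeta\to x$ vertically,
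$$\frac{(\zeta-x)\,w}{\zeta\,(w-s)}\to\mu(\{x\})>0 .$$
This forces $w\to s$. Since $\Psi$ is holomorphic near $s>b(0)$, it follows that $x=\Psi(s)$ and $\mu(\{x\})=s\Psi'(s)/\Psi(s)$. So every atom in $(0,\infty)$ has mass at most
$$\alpha^{(\gamma)}=\frac{\max\{1-\kappa\int_0^\gamma b^2/(s-b)^2,\ 0\}}{1+\kappa\int_0^\gamma b/(s-b)}.$$

**Step 4: conclusion.** The population eigenvalues on the rotated span lie in $[b(\gamma),s]$, and $y\ne1$. By Lemma B.2(b), the nonzero eigenvalues of $\widehat\Sigma$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one.

Given $\epsilon>0$, cover this set by finitely many closed intervals of $\mu$-mass at most $\alpha^{(\gamma)}+\epsilon$. The portmanteau theorem then gives $\max_{x>0}\mu_N(\{x\})\le\alpha^{(\gamma)}+2\epsilon$ with probability tending to one. By (A.13), the left side of (A.12) is at most $\alpha^{(\gamma)}$. Letting $\gamma$ increase to $\sup\{x:b(x)>0\}$ proves (A.12). ∎

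### A.6 Proofs of Propositions 2.3 and 2.5

*Proof of Proposition 2.3.* Use the law of Example 1. It satisfies (2.3) for large $N$, because $\mathbb E\sigma^4\le1+N^{-1/4}\le\kappa$.

With probability tending to one, at least $k$ curves have $\sigma_i^2=N^{1/8}$. For the first $k$ of them, the matrix $(\langle X_i^\circ,X_j^\circ\rangle/N)$ converges in probability to $(\int b)\operatorname{Id}_k$. Indeed, $\operatorname{Tr}[C]/N\to\int b$ and $\operatorname{Tr}[C^2]=O(N)$. Hence $\hat\lambda_k\to\infty$ in probability. Since $\mathbb E\langle\widehat Ce_k,e_k\rangle=s_k$,
$$\langle\hat e_k,e_k\rangle^2\le\langle\widehat Ce_k,e_k\rangle/\hat\lambda_k\to0$$
in probability. Bounded convergence finishes the proof. ∎

*Proof of Proposition 2.5.* Let $m\le m_0:=2(J+K)d$. Draw $m$ disjoint batches of size $\lfloor n/m\rfloor$ uniformly from the first $n$ curves. With their empirical covariances $\widehat C_1,\dots,\widehat C_m$, form
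$$H_m=\frac1{m!}\sum_\pi\widehat C_{\pi(1)}\cdots\widehat C_{\pi(m)} .$$
This operator is self-adjoint, and its conditional mean given the data is $U[x^m]$. A recursion over subsets of the batches computes it with $O(m2^m)$ matrix operations on the span of the data.

Given the batches, (A.8) holds for $H_m$, with $T$ averaging only over tuples whose entries lie in different batches. This set of tuples is invariant under permutations and has $(m)_r\lfloor n/m\rfloor^r\ge(n/(2e))^r$ elements. So (A.1) holds with this number in place of $(n)_r$, and the proof of (A.9) gives $\mathbb E\|H_m\|_{\mathcal S}^2\le c^mN$. For the last $n'$ curves and $m\le l+K$, the cruder bound by $r!$ and Lemma A.1(a) gives $\mathbb E\|H_m\|_{\mathcal S}^2\le N^{1+o(1)}$.

Replace each required $U[x^m]$ and $U'[x^m]$ by the average of $N^{J^2}$ conditionally independent draws. Each mean square error is at most $N^{cJ-J^2}$. On the events considered in Section A.4, the polynomials $\bar p$, $(x-s_k)\bar p$, $f_k$ and $g_k$ have coefficients bounded by $c^{m_0}\le N^{cJ}$. For large fixed $J$, each operator $U[\cdot]$ or $U'[\cdot]$ used there therefore changes by $O_{\mathbb P}(N^{-1})$ in Hilbert–Schmidt norm. This affects none of the bounds in that section. The total number of operations is $N^{O(J^2)}$. ∎

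## B Background results

**Lemma B.1** (Finner, 1992). *Let $(\omega_v)$ be finitely many independent random elements. Let $h_1,\dots,h_m$ be functions of them, and let $\theta_1,\dots,\theta_m\ge1$. Suppose that, for every $v$, the sum of $1/\theta_i$ over those $h_i$ that depend on $\omega_v$ is at most 1. Then*
$$\mathbb E\prod_i|h_i|\le\prod_i\|h_i\|_{\theta_i}.$$

**Lemma B.2.** *Let $Y$ be an $n\times q$ matrix with independent entries $Y_{ij}\sim N(0,t_j)$. Suppose that $q/n\to y\in(0,\infty)$ and that all $t_j$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$.*

*(a) (Silverstein and Bai, 1995) Suppose that the empirical distribution of the $t_j$ converges weakly to $H$. Then, for $\operatorname{Im}\zeta>0$, the quantity $n^{-1}\operatorname{Tr}[(YY^\top/n-\zeta)^{-1}]$ converges in probability to the unique $m$ with $\operatorname{Im}m>0$ and*
$$\zeta=-\frac1m+y\int\frac{t}{1+tm}\,dH(t).$$

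*(b) (Consequence of Davidson and Szarek, 2001, Theorem II.13) For every $\epsilon>0$, with probability tending to one, all nonzero eigenvalues of $Y^\top Y/n$ lie in*
$$\big[t_-(1-\sqrt y)^2-\epsilon,\ t_+(1+\sqrt y)^2+\epsilon\big].$$
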